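# Lipschitz Generative Adversarial Nets with Suboptimal Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we prove that the gradients of Lipschitz GANs (LGANs) stay informative when the discriminator is neither optimal nor smooth, and we determine the sharp error. The main theorem of Zhou et al. (2019) assumes a smooth exact optimum. We show that if the generative distribution has a bounded, compactly supported density, then the gradients of every $\epsilon$-optimal discriminator point towards real samples, with weighted mean squared error $O(\sqrt\epsilon)$. Approximate equilibria are therefore close to the real distribution. For $M$ real samples in high dimension and a generator with Gaussian output noise of scale $s$, the worst-case error has order $(\log M)^{1/4}\sqrt{\epsilon/s}$, independently of the dimension and of the diameter of the data. Finally, we compute the exact coefficient of $\sqrt\epsilon$ for each individual problem with a regular generative density. It is determined by the Aviles–Giga energy of the creases of the optimal discriminator.

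**Table 1.** Guarantees for Lipschitz discriminators.

| | Discriminator | Smoothness assumed | Conclusion |
|---|---|---|---|
| Zhou et al. (2019) | optimal | yes | gradients point to real samples |
| Terjék (2021) | optimal | no | it is a scaled Kantorovich potential |
| Korotin et al. (2022) | optimal | no | its gradient is a.e. unique if all mass moves |
| This paper | $\epsilon$-optimal | no | sharp gradient error, with exact constant |

## 1. Introduction

A generative adversarial network (GAN) learns by moving generated samples along the gradient of a discriminator. Zhou et al. (2019) observed that this gradient often carries no information about the real distribution, and proposed to penalize the Lipschitz constant of the discriminator. Their main theorem (Theorem 2 there, with its refinements) says that the gradient at each generated sample outside the real support then points to a real sample. It also says that the two distributions agree at equilibrium.

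That theorem requires an exact and smooth optimum. Smoothness already fails for a finite data set and a generator with Gaussian noise (Section 4.3). Exactness is the more serious restriction, because training controls the objective value while the generator uses the gradient. Zhou et al. name suboptimal behavior as a separate direction of study. To our knowledge, later descriptions of the gradient of an unregularized Lipschitz discriminator also concern exact optima only.

In this paper we extend the theorem to all $\epsilon$-optimal discriminators. We first show what can go wrong. For a singular generative distribution, no positive $\epsilon$ is small enough. Even for a Gaussian one, a gap of order $1/\sqrt{\log M}$ can misdirect 99% of the gradients. We then prove a general error bound, which allows overlapping supports and matches this example. Lastly we show that the leading error comes only from the creases of the optimal discriminator, and we compute it exactly.

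Section 2 gives preliminaries. Section 3 presents the negative results and Section 4 the guarantees. Section 5 discusses related work and Section 6 concludes. Proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Notation and Notions

The real and generative distributions $P_r,P_g$ are on $\mathbb R^n$, $n\ge2$, with supports $S_r,S_g$. Throughout, $S_r$ is compact and $P_g$ has a finite first moment. We write $|\cdot|$ for the Euclidean norm, $k(f)$ for the Lipschitz constant, and $W_1$ for the Wasserstein distance between measures of equal mass. Put
$$e_{xy}=\frac{y-x}{|y-x|},\qquad \Delta_f(x,y)=k(f)|y-x|-f(y)+f(x)\ge0,$$
with $e_{xx}=0$. The *bounding relationship* of Zhou et al. is the equality $\Delta_f(x,y)=0$.

### 2.2 Lipschitz GANs

The discriminator minimizes, over all Lipschitz functions,
$$J(f)=\mathbb E_{P_g}\phi(f)+\mathbb E_{P_r}\varphi(f)+\lambda k(f)^2,\qquad\lambda>0 .$$
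We call $f$ **$\epsilon$-optimal** if $J(f)\le\inf J+\epsilon$.

The losses are convex and $C^2$, with $\phi'>0>\varphi'$. We assume that $\phi'+\varphi'$ either takes both signs or vanishes identically, and we fix a zero $a$ of it. This covers the strictly convex case of Zhou et al. and the Wasserstein loss $\phi(t)=\varphi(-t)=t$.

The next statement is convex duality, and we do not count it as a contribution; compare Terjék (2021).

**Proposition 1.** *$J$ has a minimizer $f^*$ which, with $k^*=k(f^*)$, satisfies*
$$f^*(x)=\max_{y\in S_r}\{f^*(y)-k^*|x-y|\}.\tag{1}$$
*The measures $\alpha=\phi'(f^*)P_g$ and $\beta=-\varphi'(f^*)P_r$ have equal mass, and $W_1(\alpha,\beta)=2\lambda k^*$. For every optimal coupling $\pi$ of $\alpha,\beta$ and every $\epsilon$-optimal $f$,*
$$\int\Delta_f\,d\pi+\lambda\,(k(f)-k^*)^2\le\epsilon .\tag{2}$$

Let $\bar\omega=\sup\phi'(f^*)$, which is finite by (1). For the Wasserstein loss, $\alpha=P_g$, $\beta=P_r$ and $\bar\omega=1$. For the logistic loss, $\bar\omega\le1$.

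The quantity $\nabla_{f^*(x)}\mathring J_D(x)$ of Zhou et al. is the density of $\alpha-\beta$. Their bounding relationships correspond to (2) with $\epsilon=0$, which gives $\Delta_f=0$ on the support of $\pi$.

### 2.3 The Gradient Error

For $\epsilon>0$, inequality (2) controls only the average slope of $f$ along a segment $[x,y]$. The generator uses the gradient at the endpoint $x$. We measure its error by
$$\mathcal E_r(f)=\int\chi_r(|y-x|)\,\big|\nabla f(x)-k(f)\,e_{xy}\big|^2\,d\pi(x,y),\qquad \chi_r(t)=\frac{t}{\max(r,t)},$$
where $r\ge0$ and $\chi_r(0)=0$. The weight discounts samples that are already within distance $r$ of their real partner. For $r=0$, every sample that has to move counts fully.

## 3. The Uninformativeness of Suboptimal Gradients

### 3.1 Singular Generative Distributions

Suppose $S_g$ is a compact subset of the hyperplane $\{x_n=0\}$ and $S_r$ misses this hyperplane. Compose $f^*$ with the 1-Lipschitz map that replaces $x_n$ by $\operatorname{sign}(x_n)(|x_n|-\eta)^+$, and mollify at a scale below $\eta$.

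The resulting $f$ is smooth, $k^*$-Lipschitz and within $2k^*\eta$ of $f^*$, so it is $O(\eta)$-optimal. Yet $\partial_nf=0$ on $S_g$, so no generated sample is directed to a real one. A positive result therefore needs some regularity of $P_g$, or quantitative smoothness of $f$.

### 3.2 Gaussian Generative Distributions

Even with a Gaussian $P_g$, the required accuracy depends on the size of the data set.

**Theorem 1.** *Take the Wasserstein loss and $P_g=N(0,s^2I)$. Let $2\le M\le\exp(n/64)$ and $0<\delta<1$. There are a distribution $P_r$ with $M$ atoms and an $\epsilon$-optimal $f$ with $k(f)=k^*$ and*
$$\epsilon\le C\,\delta\log\frac1{1-\delta}\cdot\frac{k^*s}{\sqrt{\log M}},$$
*such that, on a set of $P_g$-measure at least $\delta$, the gradient $\nabla f(x)$ makes an angle above $30^\circ$ with $y-x$ for every $y\in S_r$. Here $C$ is an absolute constant.*

## 4. Lipschitz GANs with Suboptimal Discriminators

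### 4.1 Theoretical Analysis

For a locally Lipschitz function $\tilde p\ge0$ define
$$\kappa_r(\tilde p)=\int\sup_{y\in S_r\setminus\{x\}}\Big[\operatorname{div}_x\Big(\tilde p(x)\frac{x-y}{\max(r,|x-y|)}\Big)\Big]^+dx .$$
With the convention $0/0=0$, it satisfies
$$\kappa_r(\tilde p)\le\int\Big(|\nabla\tilde p|+\frac{n\,\tilde p}{\max(r,\operatorname{dist}(x,S_r))}\Big)dx.\tag{3}$$
In particular, every bounded, compactly supported density has a majorant $\tilde p$ with $\kappa_r(\tilde p)<\infty$ for all $r>0$.

**Theorem 2.** *There is an optimal coupling $\pi$ of $\alpha,\beta$ such that the following hold for every $\epsilon\ge0$ and every $\epsilon$-optimal $f$, with $k=k(f)$.*

*(a) If $P_g$ has a density $p\le\tilde p$ and $\kappa_r(\tilde p)<\infty$, then*
$$\mathcal E_r(f)\le4\sqrt{k^3\,\bar\omega\,\kappa_r(\tilde p)\,\epsilon}.$$

*(b) If $P_g$ has any density, then $\mathcal E_0(f)\to0$ as $\epsilon\to0$, uniformly in $f$.*

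*(c) If $P_g$ is arbitrary and $\nabla f$ is $L$-Lipschitz, then $z=|\nabla f(x)-ke_{xy}|$ satisfies*
$$\int z^2\min(z/L,\,|y-x|)\,d\pi\le6k\epsilon.$$

*(d) Suppose $d=\operatorname{diam}(S_g\cup S_r)<\infty$ and the hypothesis of (a) holds with $r=d$. Let $\gamma=\mathbb E_{P_g}|\nabla f|$. Then*
$$\frac{\phi'(a)\,W_1(P_g,P_r)}{4(\lambda+L_0d^2)}\le k^*\le\max\Big\{2\sqrt{\frac\epsilon\lambda},\ \sqrt{\frac{2\bar\omega d\gamma}\lambda},\ 2\Big(\frac{\bar\omega\,\kappa_d(\tilde p)\,d^2\epsilon}{\lambda^2}\Big)^{1/3}\Big\},$$
*where $L_0$ bounds $\phi''$ and $\varphi''$ within distance $\phi'(a)d^2/(2\lambda)$ of $a$.*

Properties (a)–(c) show that the gradient directions survive a small optimality gap. Property (d) makes the uniqueness of the equilibrium quantitative: if the discriminator is nearly optimal and the generated samples receive small gradients, then $P_g$ is close to $P_r$. Taking $\epsilon=\gamma=0$ gives $P_g=P_r$ and $k^*=0$.

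### 4.2 Removing the Dimension

The bound (3) grows with $n$. For a finite data set, cancellation inside the divergence removes this growth.

**Theorem 3.** *Let $P_g$ be the law of $X_0+sZ$, where $X_0$ is any integrable random vector and $Z\sim N(0,I)$ is independent of it. Let $\pi,f,k$ be as in Theorem 2.*

*1) For every $P_r$, we have $\mathcal E_{s\sqrt n}(f)\le6\,n^{1/4}\sqrt{k^3\bar\omega\,\epsilon/s}$.*

*2) If $P_r$ consists of $M\ge2$ atoms and $n\ge4\lceil\log M\rceil$, then*
$$\mathcal E_0(f)\le9\,\lceil\log M\rceil^{1/4}\sqrt{k^3\bar\omega\,\epsilon/s}.$$

Both bounds are optimal up to absolute constants, for $M$ and $n$ in the range of Theorem 1. Indeed, for $\delta\le1/2$ that example has error at least $k^2\delta/4$ and gap $O(\delta^2ks/\sqrt{\log M})$. For part 1), take $M=\lfloor\exp(n/64)\rfloor$. The atoms of the example can be placed arbitrarily far away, so the weight $\chi_r$ plays no role.

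Thus, for the Wasserstein loss, a gap of order
$$\delta^2ks/\sqrt{\log M}$$
is sufficient, and in the worst case necessary, for all but a fraction $\delta$ of the gradients to lie within $30^\circ$ of a real sample. Sufficiency follows from part 2) by Markov's inequality.

### 4.3 Refining the Rate

We now pass from the worst problem to each individual problem. Let $\Sigma$ be the set of $x\notin S_r$ from which the maximizers in (1) are seen in exactly two directions, $e^+(x)$ and $e^-(x)$. These points form the creases of $f^*$.

**Theorem 4.** *Suppose $P_g$ has a locally Lipschitz density $p$ with*
$$\int\big(|\nabla p|+p/\operatorname{dist}(x,S_r)\big)\,dx<\infty.$$
*Then*
$$\mathcal A=\int_\Sigma|e^+-e^-|^3\,\phi'(f^*)\,p\;d\mathcal H^{n-1}$$
*is finite, and*
$$\lim_{\epsilon\downarrow0}\ \epsilon^{-1/2}\sup_{f\ \epsilon\text{-optimal}}\mathcal E_0(f)=2\sqrt{(k^*)^3\mathcal A}.$$

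The hypothesis holds for Gaussian output noise with a finite data set. It also holds for any Lipschitz density with compact support disjoint from $S_r$, whatever $P_r$ is. The integral $\mathcal A$ is a weighted form of the cubic jump energy of Aviles and Giga (1999). Neither the absolutely continuous part nor the Cantor part of the Hessian of $f^*$ contributes to the limit.

For $M\ge2$ atoms and Gaussian noise, $\mathcal A$ is always positive. To see this, note that each atom is the maximizer in (1) on a cell of positive volume. Two maximizers cannot lie in the same direction from a point, because the cell of the nearer one would then lie in a half-line. So the cell boundaries, which have positive $\mathcal H^{n-1}$-measure, lie in $\Sigma$ up to a null set (see Appendix A.5). The rate $\sqrt\epsilon$ is therefore exact for every such problem. Moreover, by Theorem 2(a) every optimum equals $f^*$ up to a constant, so no smooth optimum exists.

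## 5. Related Work

Gulrajani et al. (2017) described the gradient of a differentiable optimal WGAN discriminator, and Zhou et al. (2019) extended this to LGANs. Farnia and Tse (2018), Terjék (2021) and Birrell et al. (2022) developed the duality between Lipschitz discriminators and transport. Terjék treats the penalized Lipschitz constant and is closest to Proposition 1. Milne et al. (2021) analyze steps along exact potentials. Korotin et al. (2022) prove uniqueness of the optimal gradient when all mass moves, and measure experimentally how well trained discriminators recover it. Our theorems bound this kind of error. Sanjabi et al. (2018) allow inexact discriminators, but for regularized transport.

Stability is much better understood for strictly convex transport costs (Delalande and Mérigot, 2023; Mischler and Trevisan, 2024). For the quadratic cost, Mérigot (2026) obtains the sharp $L^2$ exponent $1/4$, which is also ours. Cazelles et al. (2026) bound the gradient error of a convex potential by a power of its dual gap. Those results concern convex or $c$-concave potentials. Here the cost is not strictly convex, and $f$ is an arbitrary Lipschitz function.

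Several of our tools have precedents. Discretizing the target and integrating over star-shaped cells follows the transport density estimates of Santambrogio (2009). The factor $\sqrt{\log M}$ parallels Nazarov's bound on the Gaussian perimeter of a polytope (see Klivans et al., 2008). The divergence-free matrix in Appendix A.5 is in the spirit of the calibrations of Jin and Kohn (2000).

## 6. Conclusion

We have extended the LGAN theorem from smooth exact optima to all nearly optimal discriminators. The squared gradient error has order $\sqrt\epsilon$. Under Gaussian noise its worst case depends on a finite data set only through $(\log M)^{1/4}$ and the slope $k$, and its exact coefficient is given by a cubic crease energy. The gap $\epsilon$ refers to the population objective over all Lipschitz functions. We do not address how fast a given network or optimizer reaches it.

## References

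- Alberti, G., Ambrosio, L., and Cannarsa, P. On the singularities of convex functions. *Manuscripta Math.*, 1992.
- Ambrosio, L., Fusco, N., and Pallara, D. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford, 2000.
- Aviles, P. and Giga, Y. On lower semicontinuity of a defect energy obtained by a singular limit of the Ginzburg–Landau type energy for gradient fields. *Proc. Roy. Soc. Edinburgh A*, 1999.
- Birrell, J., Dupuis, P., Katsoulakis, M., Pantazis, Y., and Rey-Bellet, L. $(f,\Gamma)$-divergences. *JMLR*, 2022.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities.* Oxford, 2013.
- Cannarsa, P. and Sinestrari, C. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser, 2004.
- Cazelles, E., Pauwels, E., and Portales, L. Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366, 2026.
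- Delalande, A. and Mérigot, Q. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 2023.
- Farnia, F. and Tse, D. A convex duality framework for GANs. *NeurIPS*, 2018.
- Gulrajani, I., Ahmed, F., Arjovsky, M., Dumoulin, V., and Courville, A. Improved training of Wasserstein GANs. *NeurIPS*, 2017.
- Jin, W. and Kohn, R. Singular perturbation and the energy of folds. *J. Nonlinear Sci.*, 2000.
- Klivans, A., O'Donnell, R., and Servedio, R. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
- Korotin, A., Kolesov, A., and Burnaev, E. Kantorovich strikes back! Wasserstein GANs are not optimal transport? arXiv:2206.07767, 2022.
- Mérigot, Q. Sharp stability of Brenier maps via quantitative regularity of potentials. Preprint, 2026.
- Milne, T., Bilocq, É., and Nachman, A. Trust the critics. arXiv:2111.15099, 2021.
- Mischler, O. and Trevisan, D. Quantitative stability in optimal transport for general power costs. Preprint, 2024.
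- Sanjabi, M., Ba, J., Razaviyayn, M., and Lee, J. On the convergence and robustness of training GANs with regularized optimal transport. arXiv:1802.08249, 2018.
- Santambrogio, F. Absolute continuity and summability of transport densities: simpler proofs and new estimates. *Calc. Var. PDE*, 2009.
- Terjék, D. Moreau–Yosida $f$-divergences. *ICML*, 2021.
- Zhou, Z., Liang, J., Song, Y., Yu, L., Wang, H., Zhang, W., Yu, Y., and Zhang, Z. Lipschitz generative adversarial nets. *ICML*, 2019.

## A. Proofs

### A.1 Proof of Proposition 1

For each $b\in\mathbb R$, the tangent lines of the losses at $b$ give constants $C_b,C_b'$ with
$$J(f)\ge C_b+(\phi'(b)+\varphi'(b))f(0)-C_b'k(f)+\lambda k(f)^2 .$$
Along a minimizing sequence, the choice $b=a$ bounds $k(f)$. If $\phi'+\varphi'$ takes both signs, two further choices of $b$ bound $f(0)$. Otherwise both losses are affine and we may normalize $f(0)=0$. The Arzelà–Ascoli theorem and Fatou's lemma give a minimizer. Replacing it by the right side of (1) leaves it unchanged on $S_r$ and increases neither its values nor its Lipschitz constant. So we may assume (1).

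Let $f$ be Lipschitz and bounded above. Differentiating along $(1-t)f^*+tf$ and using the convexity of $k(\cdot)$ gives
$$\int(f-f^*)\,d(\alpha-\beta)+2\lambda k^*(k(f)-k^*)\ge0 .$$
Truncation extends this to all Lipschitz $f$. The choices $f=f^*\pm1$ show that the masses are equal. The choices $f=0$ and $f=2f^*$ give $\int f^*d(\beta-\alpha)=2\lambda(k^*)^2$. Hence $\int f\,d(\beta-\alpha)\le2\lambda k^*k(f)$, with equality at $f^*$. Kantorovich–Rubinstein duality yields $W_1(\alpha,\beta)=2\lambda k^*$.

Finally, with $k=k(f)$, convexity of the losses gives
$$J(f)-J(f^*)\ge\int(f-f^*)\,d(\alpha-\beta)+\lambda\big(k^2-(k^*)^2\big)=\int\Delta_f\,d\pi+\lambda(k-k^*)^2.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

There are unit vectors $\theta_1,\dots,\theta_M$ with $|\theta_i\cdot\theta_j|\le1/4$ for $i\ne j$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $M(M-1)\exp(-n/32)<1$.

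Let $U(x)=\max_j\theta_j\cdot x$, and let $C_j$ be the cone on which $j$ attains the maximum. Let $\Gamma(x)$ be the difference between the two largest values of $\theta_j\cdot x$. If $x\in C_j$ and $\Gamma(x)\ge2\tau>0$, then $x-\tau\theta_j\in C_j$. Therefore
$$P_g(\Gamma\ge2\tau)\le\sum_jP_g(C_j+\tau\theta_j)=\mathbb E\exp\Big(-\frac{\tau U}{s^2}-\frac{\tau^2}{2s^2}\Big)\le\exp\Big(-\frac{\tau\,\mathbb EU}{s^2}\Big).$$
The last step is the Gaussian concentration bound $\mathbb E\exp(t(U-\mathbb EU))\le\exp(t^2s^2/2)$ for 1-Lipschitz $U$. Since $|\theta_i-\theta_j|\ge1$, Sudakov's inequality gives $\mathbb EU\ge c\,s\sqrt{\log M}$ with $c>0$ absolute. Both inequalities are in Boucheron et al. (2013).

Put $\delta'=1-(1-\delta)^2\in(\delta,2\delta)$. The law of $\Gamma$ has no atoms, so we can choose $\tau$ with $P_g(\Gamma<2\tau)=\delta'$. Then
$$\tau\le\frac{2s}{c\sqrt{\log M}}\log\frac1{1-\delta}.$$

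For large $R$, let $P_r$ give mass $P_g(C_j)$ to $R\theta_j$. Let $u_1\ge u_2$ be the two largest of the functions $-|x-R\theta_j|$; both are 1-Lipschitz. The nearest-point map is an optimal transport, $u_1$ is a Kantorovich potential, and $k^*u_1$ minimizes $J$. Define
$$f=k^*\max\{u_1,\ (u_1+u_2)/2+\tau\}.$$
Then $k(f)=k^*$, and $f=k^*u_1$ on $S_r$ once $R\ge2\tau$. Consequently
$$J(f)-\inf J\le k^*\tau\,P_g(u_1-u_2<2\tau).$$
As $R\to\infty$, we have $u_1-u_2\to\Gamma$ pointwise. For large $R$ the gap is thus at most $2k^*\tau\delta$, and the set $\{u_1-u_2<2\tau,\ |x|\le\sqrt R\}$ has measure at least $\delta$.

Almost everywhere on this set, $\nabla f/k^*=(\theta_i+\theta_j)/2+o(1)$ for some $i\ne j$, while the direction to $R\theta_l$ is $\theta_l+o(1)$. Both errors are uniform. For every $l$, the cosine of the angle between $\theta_i+\theta_j$ and $\theta_l$ is at most $\sqrt{5/8}<\cos30^\circ$. $\blacksquare$

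### A.3 Proof of Theorem 2

Choose finitely supported measures $\beta_l$ on $S_r$, with the mass of $\beta$, that converge weakly to $\beta$. Let $\pi_l$ be optimal couplings of $\alpha,\beta_l$. A subsequence converges weakly to an optimal coupling $\pi$ of $\alpha,\beta$. This is the coupling in the theorem.

For Lipschitz $f$ with $k=k(f)$, put $q(x,y)=k-\nabla f(x)\cdot e_{xy}\in[0,2k]$. Then
$$|\nabla f(x)-ke_{xy}|^2\le2k\,q(x,y).\tag{4}$$

**Lemma 1.** *Let $P_g$ have a density $p$, and let $\tilde p\ge0$ be locally Lipschitz with $\kappa_r(\tilde p)<\infty$. Then every Lipschitz $f$ satisfies*
$$\int\chi_r\,q\,\min(1,\tilde p/p)\,d\pi\le2\Big(k\,\bar\omega\,\kappa_r(\tilde p)\int\Delta_f\,d\pi\Big)^{1/2}.$$

*Proof.* We first prove the inequality for $\pi_l$. Let $y_j$ be the atoms of $\beta_l$, and let $b_j$ be the values of a Kantorovich potential at them. Let $A_j$ be the set on which $j$ maximizes $b_j-|x-y_j|$. Each $A_j$ is closed and star-shaped about $y_j$. Their overlaps are Lebesgue null because $n\ge2$. The coupling $\pi_l$ sends $A_j$ to $y_j$.

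Fix $j$ and a unit vector $\theta$. The ray $x=y_j+t\theta$ meets $A_j$ in an interval $0\le t\le T$, with $T\le\infty$. For almost every $\theta$, we have $\Delta_f(x,y_j)=\int_0^tq$ along this ray. Define
$$\Psi(t)=t^{n-1}\chi_r(t)\,\phi'(f^*)\min(p,\tilde p),\qquad G=\int_0^Tt^{n-1}\phi'(f^*)\,p\,\Delta_f\,dt,$$
and $H=\sup_{t\le T}\Psi(t)$. Since $0\le q\le2k$,
$$\Big(\int_0^T\Psi q\Big)^2=2\int_0^T\Psi(t)q(t)\Big(\int_0^t\Psi q\Big)dt\le4kH\int_0^T\Psi\,\Delta_f\,dt\le4kHG .$$
The function $t^{n-1}\chi_r\tilde p$ vanishes at $t=0$, so
$$H\le\bar\omega\int_0^T\big[\partial_t(t^{n-1}\chi_r\tilde p)\big]^+dt=\bar\omega\int_0^T\Big[\operatorname{div}\Big(\tilde p\,\frac{x-y_j}{\max(r,|x-y_j|)}\Big)\Big]^+t^{n-1}dt .$$
Hence $\sum_j\int H\,d\theta\le\bar\omega\kappa_r(\tilde p)$. Also $\sum_j\int G\,d\theta=\int\Delta_f\,d\pi_l$. The Cauchy–Schwarz inequality over $(j,\theta)$ proves the claim for $\pi_l$.

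Now let $l\to\infty$. On the right, $\int\Delta_f\,d\pi_l=kW_1(\alpha,\beta_l)-\int f\,d(\beta_l-\alpha)$ converges to $\int\Delta_f\,d\pi$.

For $r>0$, the integrand on the left is a finite sum of terms $g_1(x)g_2(x,y)$, with $g_1$ bounded measurable and $g_2$ bounded continuous. All the couplings have first marginal $\alpha$. Approximating $g_1$ in $L^1(\alpha)$ by bounded continuous functions therefore gives convergence. For $r=0$, use $\chi_{r'}\le\chi_0$ on the left, pass to the limit in $l$, and let $r'\downarrow0$. $\square$

**(a)** Combine Lemma 1 with (2) and (4).

**(b)** Let $r>0$, and let $\tilde p\ge0$ be smooth with compact support. Lemma 1 gives
$$\mathcal E_0(f)\le4\sqrt{k^3\bar\omega\kappa_r(\tilde p)\epsilon}+4k^2\bar\omega\|p-\tilde p\|_{L^1}+4k^2\pi(0<|x-y|<r).$$
By (2), $k\le k^*+\sqrt{\epsilon/\lambda}$. Let $\epsilon\to0$, then $\tilde p\to p$ in $L^1$, and then $r\to0$.

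**(c)** Apply (4) at the points $x+te_{xy}$. With $T=\min(z/L,|y-x|)$, this gives
$$2k\,\Delta_f(x,y)\ge\int_0^T(z-Lt)^2dt\ge z^2T/3.$$
Integrate against $\pi$ and use (2).

**(d)** Write $c=\phi'(a)$ and $W=W_1(P_g,P_r)\le d$. Take a 1-Lipschitz $u$ with $\int u\,d(P_r-P_g)=W$ and $|u|\le d$ on the supports. For $\tau=cW/(2\lambda+2L_0d^2)$, Taylor's formula gives
$$J(a+\tau u)\le J(a)-c\tau W+(\lambda+L_0d^2)\tau^2=J(a)-\frac{c^2W^2}{4(\lambda+L_0d^2)}.$$
Convexity gives $J(f^*)\ge J(a)-ck^*W$. Together these prove the first inequality.

Next, $\int\chi_d\,d\pi=2\lambda k^*/d$ and $k\le q+|\nabla f|$. So Lemma 1 yields
$$2\lambda kk^*/d\le\bar\omega\gamma+2\sqrt{k\bar\omega\kappa_d(\tilde p)\epsilon}.$$
If $k^*>2\sqrt{\epsilon/\lambda}$, then $k\ge k^*/2$ by (2). One of the two terms on the right is at least $\lambda kk^*/d$. The first case gives $(k^*)^2\le2\bar\omega d\gamma/\lambda$. The second gives $(k^*)^3\le8\bar\omega\kappa_d(\tilde p)d^2\epsilon/\lambda^2$. $\blacksquare$

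### A.4 Proof of Theorem 3

We apply Theorem 2(a) with $\tilde p=p$. Since $\int|\nabla p|\le\sqrt n/s$, the bound (3) gives $\kappa_{s\sqrt n}(p)\le2\sqrt n/s$. This proves part 1).

For part 2) we bound $\kappa_0(p)$. By convexity of $\kappa_0$ and scaling, it suffices to treat the density $p$ of $X=x_0+Z$ with $x_0$ fixed. Then
$$\kappa_0(p)=\mathbb E\max_{y\in S_r}\ell_y(X)^+,\qquad \ell_y(x)=\frac{n-1}{|x-y|}-(x-x_0)\cdot\frac{x-y}{|x-y|}.$$
Along a ray $x=y+t\theta$, put $\psi(t)=t^{n-1}p(x)$. Then $\ell_y=\psi'/\psi$ and $\partial_t\ell_y=-1-(n-1)/t^2$.

Let $b=2\lceil\log M\rceil$, so that $2\le b\le n/2$. Integrate $(\ell_y^+)^{b-1}\psi'$ by parts. The boundary terms vanish because $b<n$, and we obtain
$$\mathbb E(\ell_y^+)^b\le(b-1)\,\mathbb E\Big[(\ell_y^+)^{b-2}\Big(1+\frac{n-1}{|X-y|^2}\Big)\Big].$$
Among balls of a given radius, the centered one has the largest Gaussian measure. Hence
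$$\mathbb E|X-y|^{-b}\le\mathbb E|Z|^{-b}=\frac1{(n-2)(n-4)\cdots(n-b)}\le(2/n)^{b/2}.$$
So all the moments above are finite, and $1+(n-1)/|X-y|^2$ has $L^{b/2}$ norm at most 3. Hölder's inequality gives $\|\ell_y^+\|_{L^b}\le\sqrt{3b}$. Therefore
$$\kappa_0(p)\le M^{1/b}\sqrt{3b}\le4.1\sqrt{\lceil\log M\rceil}.$$
For general $s$ this bound is divided by $s$. Since $4\sqrt{4.1}<9$, the claim follows. $\blacksquare$

### A.5 Proof of Theorem 4: The Upper Bound

The hypothesis gives $P_g(S_r)=0$, so $k^*>0$. Put
$$u=f^*/k^*,\qquad e=\nabla u,\qquad\rho=\phi'(f^*)p,\qquad\Omega=\{p>0\}\setminus S_r.$$
By (2), $\Delta_u=0$ holds $\pi$-a.e., and hence $e_{xy}=e(x)$ holds $\pi$-a.e. Thus, for $k=k(f)$ and $v=f/k$,
$$\mathcal E_0(f)=k^2\int|\nabla v-e|^2\rho\,dx\le2k^2\int q\rho\,dx,\qquad\text{where now } q=1-e\cdot\nabla v.\tag{5}$$

We use the following standard facts (Alberti et al., 1992; Cannarsa and Sinestrari, 2004, Chapters 3–4; Ambrosio et al., 2000, Chapter 3).

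- Off $S_r$, the function $u$ is locally semiconvex. Its subdifferential $\partial u(x)$ is the convex hull of the directions to the maximizers in (1).
- The set where $\dim\partial u\ge i$ is countably $\mathcal H^{n-i}$-rectifiable. Three distinct unit vectors are never collinear, so $\mathcal H^{n-1}$-a.e. point off $S_r$ is a point of differentiability or lies in $\Sigma$.
- Off $S_r$, the field $e$ is locally BV. The measure $De$ is symmetric and vanishes on $\mathcal H^{n-1}$-null sets. Its trace $m$ satisfies $m\ge-C\,dx$ locally.
- The jump part of $De$ is $j\,\nu\otimes\nu\,\mathcal H^{n-1}|_\Sigma$, where $j=|e^+-e^-|$ and $\nu=(e^+-e^-)/j$. The remaining, diffuse part does not charge $\Sigma$.
- (Vol'pert's chain rule.) Let $\Phi$ be $C^1$ and $V$ be bounded and BV. The diffuse part of $D\Phi(V)$ is $\nabla\Phi(V)$ times that of $DV$. The jump part is $(\Phi(V^+)-\Phi(V^-))\otimes\nu\,\mathcal H^{n-1}$ on the jump set.

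At points of differentiability set $e^\pm=e$ and $j=0$. Let $\bar e=(e^++e^-)/2\in\partial u$. Then
$$1-|\bar e|^2=j^2/4,\qquad (De)\,\bar e=0.\tag{6}$$
For the jump part, the second identity holds because $\nu\cdot\bar e=0$. For the diffuse part, it is the chain rule applied to $|e|^2=1$.

In the next two lemmas, $\eta\ge0$ is Lipschitz with compact support in $\Omega$.

**Lemma 2.** *For Lipschitz $w$ and $t>0$, put $D^\pm_\tau(x)=w(x)-w(x+\tau e^\pm)$ and*
$$F=\frac1t\int_0^t\frac{D_\tau^++D_\tau^-}2\,d\tau.$$
*Then*
$$-\int\eta\,e\cdot\nabla w\,dx=\frac1t\int\eta D_t^+\,dx+\int F\,e\cdot\nabla\eta\,dx+\int\eta F\,dm .$$

*Proof.* By mollification we may assume $w\in C^1$. Put $F_0(x,z)=t^{-1}\int_0^t(w(x)-w(x+\tau z))\,d\tau$. We compute the divergence of $F_0(x,e(x))\,e(x)$ by the chain rule.

The derivative in the first argument contributes $(e\cdot\nabla w+D_t^+/t)\,dx$. The diffuse part of $De$ contributes $F$ times its trace, because the term containing $\nabla_zF_0$ vanishes by symmetry and (6). Since $e^\pm\cdot\nu=\pm j/2$, the jump part contributes $jF\,\mathcal H^{n-1}|_\Sigma$. So the divergence is $(e\cdot\nabla w+D_t^+/t)\,dx+F\,m$. Test it against $\eta$. $\square$

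**Lemma 3.** *Let $w_l$ be 2-Lipschitz and converge locally uniformly to a function $w_0$ that is locally constant on $\Omega$. If $t_l\to0$, then*
$$\sup_{0<\tau\le t_l}\ \frac1\tau\Big|\int\eta(x)\,\big[w_l(x+\tau\bar e(x))-w_l(x)\big]\,dm\Big|\to0 .$$

*Proof.* The difference quotients are bounded by 2, so by uniform approximation we may assume that $\eta$ is smooth. Fix $\iota>0$, and choose a smooth compactly supported field $\xi$ with $\int\eta|\xi-\bar e|\,d|De|\le\iota$. Replacing $\bar e$ by $\xi$ changes the expression by at most $2\sqrt n\,\iota$.

Write $w=w_l$. We may take $w$ smooth, since the final estimate is stable under uniform approximation. Put $\bar w(x)=\int_0^1w(x+\sigma\tau\xi(x))\,d\sigma$. Then
$$\frac{w(x+\tau\xi)-w(x)}\tau=\xi\cdot\nabla\bar w+O_\xi(\tau),\qquad|\nabla\bar w|\le2+O_\xi(\tau).$$
The matrix measure $N=mI-De$ is divergence-free, because $De$ is a Hessian. By (6), $\xi\,m=N\xi+(De)(\xi-\bar e)$. Also $\nabla\bar w=\nabla(\bar w-w_0)$ on $\Omega$. Integration by parts gives
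$$\Big|\int\eta\,\xi\cdot\nabla\bar w\,dm\Big|\le\Big|\int(\bar w-w_0)\,\nabla(\eta\xi):dN\Big|+(2+O_\xi(\tau))\,\iota .$$
The first term on the right tends to zero, uniformly in $\tau\le t_l$. Let $\iota\to0$. $\square$

Now take any sequence $\epsilon\to0$ with $\epsilon$-optimal functions $f$; we suppress the index. Put $v=f/k$, $w=v-u$ and $h=\sqrt{\epsilon/k}$. By (2), $k\to k^*$ and $\int\Delta_v\,d\pi\le h^2$.

Theorem 2(a), with $r=0$ and $\tilde p=p$, gives $\int|\nabla w|^2\rho\to0$. After subtracting constants and passing to a subsequence, $w$ converges locally uniformly to a function that is locally constant on $\Omega$.

**Step 1: the estimate on a compact set.** Fix $\eta$ as above with $\eta\le\rho$, and let $K$ be its support. Put $t=\vartheta h$ for a fixed $\vartheta>0$. Constants $C$ may depend on $\eta$ and $\vartheta$.

For small $h$, $x\in K$ and $\tau\le2t$, we have $u(x+\tau e^\pm)=u(x)+\tau$. Hence $D_\tau^\pm(x)=\Delta_v(x,x+\tau e^\pm)$, which is nonnegative and nondecreasing in $\tau$. For $\pi$-a.e. $(x,y)$ with $x\in K$, it is at most $\Delta_v(x,y)$. As $\rho$ is bounded below on $K$,
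$$\int\eta D_t^+\,dx\le h^2,\qquad\int_KD_{2t}^+\,dx\le Ch^2.\tag{7}$$
Since $q=-e\cdot\nabla w$, and $0\le F\le D_t^+$ a.e. on $K$, Lemma 2 gives
$$\int\eta q\,dx\le h/\vartheta+Ch^2+\int\eta F\,dm^+.\tag{8}$$

The points $x+\tau e^\pm$ are at distance $\tau$ from $x+2\tau\bar e$. Semiconvexity gives $u(x+2\tau\bar e)\ge u(x)+2\tau|\bar e|^2-C\tau^2$. With $V_\tau(x)=w(x)-w(x+2\tau\bar e)$, it follows from (6) that
$$D_\tau^\pm\le2\tau+v(x)-v(x+2\tau\bar e)\le\tau j^2/2+C\tau^2+V_\tau .$$
Averaging over $\tau$ yields
$$F\le tj^2/4+Ct^2+\frac1t\int_0^tV_\tau\,d\tau.$$

We integrate this against $\eta\,m^+$. First, $\int\eta j^2\,dm^+\le\mathcal A$. Second, Lemma 3 gives $\int\eta V_\tau\,dm=o(h)$ uniformly in $\tau\le t$. Third, $m^-\le C\,dx$ on $K$ and $V_\tau=D^+_{2\tau}$ Lebesgue-a.e., so (7) gives $\int\eta V_\tau\,dm^-\le Ch^2$. Since $m^+=m+m^-$, inequality (8) becomes
$$\limsup\frac1h\int\eta q\,dx\le\frac1\vartheta+\frac{\vartheta\mathcal A}4 .$$
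The infimum of the right side over $\vartheta$ is $\sqrt{\mathcal A}$.

**Step 2: the remainder.** For $\iota>0$ define
$$\zeta=\min\{1,(\operatorname{dist}(x,S_r)/\iota-1)^+\}\cdot\min\{1,(1/\iota-|x|)^+\},$$
and put $p_1=\zeta\,(p-\iota)^+$ and $p_2=p-p_1$. Step 1 applies to $\eta=\phi'(f^*)p_1$. Lemma 1 gives
$$\int q\,\phi'(f^*)p_2\,dx\le2h\sqrt{\bar\omega\kappa_0(p_2)}.$$

We have $|\nabla\zeta|\le1+2/\operatorname{dist}(x,S_r)$. Also $\nabla p=0$ a.e. on $\{p=0\}$, and $p=0$ a.e. on $S_r$. So (3) and dominated convergence give $\kappa_0(p_2)\to0$ as $\iota\to0$. Hence $\limsup h^{-1}\int q\rho\le\sqrt{\mathcal A}$. By (5),
$$\limsup\epsilon^{-1/2}\mathcal E_0(f)\le2\sqrt{(k^*)^3\mathcal A}.\qquad\blacksquare$$

### A.6 Proof of Theorem 4: The Lower Bound

We replace each crease by a thin ridge on which the two gradients are exchanged.

The measure $\mathsf A=j^3\rho\,\mathcal H^{n-1}|_{\Sigma\cap\Omega}$ has total mass $\mathcal A$ and is a rectifiable Radon measure on $\Omega$. Let $c_{n-1}$ be the volume of the unit ball in $\mathbb R^{n-1}$. By the density theorem for rectifiable measures (Ambrosio et al., 2000, Chapter 2), $\mathsf A$-a.e. $x_0$ satisfies
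$$\mathsf A(B(x_0,r))=(1+o_r(1))\,j_0^3\,\rho(x_0)\,c_{n-1}r^{n-1},\qquad j_0=j(x_0).\tag{9}$$
Here $o_r(1)\to0$ as $r\to0$.

**The ridge in one ball.** Fix such an $x_0$. Let $\nu=\nu(x_0)$, and let $B=B(x_0,r)$ be an open ball with closure in $\Omega$. Define
$$u^\pm(x)=\max\{u(y)-|x-y|:\ y\in S_r,\ \pm(y-x_0)\cdot\nu\ge0\},\qquad g=u^+-u^- .$$
Then $u=\max(u^+,u^-)$ and $g(x_0)=0$. The only maximizing direction for $u^\pm$ at $x_0$ is $e^\pm(x_0)$. By compactness, all maximizing directions for $u^\pm$ on $B$ are within $o_r(1)$ of it. Hence $\nabla g=j_0\nu+o_r(1)$ a.e. on $B$, uniformly.

Let $\bar u(x)=\min_{z\notin B}\{u(z)+|x-z|\}$. This function is 1-Lipschitz, is at least $u$, and equals $u$ outside $B$. For small $r$, it is strictly larger than $u$ on $B\cap\{g=0\}$. Indeed, suppose $u(x)-u(z)=|x-z|$ for some $z\ne x$. Equality in the triangle inequality then forces every maximizing direction at $x$ to equal $e_{zx}$. But on $\{g=0\}$ there are at least two such directions.

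For $t>0$ put $\tau=j_0^2t/2$ and
$$v_B=\min\{\bar u,\ u+(\tau-|g|)^+\}.$$
This function is 1-Lipschitz, because $u+(\tau-|g|)^+=\max\{u,\min(u^+,u^-)+\tau\}$. It satisfies $0\le v_B-u\le\tau$ and equals $u$ outside $B$.

On each line parallel to $\nu$, the function $g$ increases within $B$ with slope $j_0+o_r(1)$. The integral of $v_B-u$ over that line is therefore at most $(1+o_r(1))\tau^2/j_0$. By Fubini's theorem and (9),
$$\int(v_B-u)\rho\,dx\le(1+o_r(1))\,t^2\mathsf A(B)/4.\tag{10}$$

Fix $\sigma<1$, and consider the lines within distance $\sigma r$ of $x_0$. For small $r$, they cross $\{g=0\}$ in a compact subset of $B$, near which $\bar u-u$ is bounded below by a positive constant. So for small $t$, on the part of these lines in $B$ where $|g|<\tau$, we have $v_B-u=\tau-|g|$, and $g$ runs through all of $(-\tau,\tau)$. Each such line contributes at least $2\tau(j_0-o_r(1))$ to $\int|\nabla v_B-e|^2$. As $\sigma<1$ is arbitrary,
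$$\liminf_{t\to0}\frac1t\int_B|\nabla v_B-e|^2\rho\,dx\ge(1-o_r(1))\,\mathsf A(B).\tag{11}$$

**Gluing.** There is nothing to prove if $\mathcal A=0$. Otherwise fix $0<A_0<\mathcal A$ and $\iota>0$. The Vitali–Besicovitch covering theorem gives finitely many disjoint balls $B_i$ with $A'=\sum_i\mathsf A(B_i)\ge A_0$, on each of which (10) and (11) hold with $\iota$ in place of $o_r(1)$.

Put $f=k^*\max_iv_{B_i}$. Then $k(f)=k^*$ and $f=f^*$ on $S_r$. Moreover $f-f^*$ is nonnegative, is supported in the balls, and tends to zero uniformly as $t\to0$. For small $t$, (10) and (11) give
$$J(f)-J(f^*)\le(1+2\iota)\,k^*t^2A'/4,\qquad\mathcal E_0(f)\ge(1-2\iota)\,(k^*)^2\,tA' .$$
Choose $t$ so that the first bound equals $\epsilon$. Letting $\epsilon\to0$, then $\iota\to0$ and $A_0\uparrow\mathcal A$, we obtain
$$\liminf_{\epsilon\downarrow0}\ \epsilon^{-1/2}\sup_{f\ \epsilon\text{-optimal}}\mathcal E_0(f)\ge2\sqrt{(k^*)^3\mathcal A}.$$
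The left side is finite by Theorem 2(a), so $\mathcal A<\infty$. Together with Appendix A.5, this proves Theorem 4. $\blacksquare$
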